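\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,latexsym}

\def\QED{\hfill $\Box$\par\vskip 5pt}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\Large \bf Tolerances and Sharp Query Bounds}

\vspace{8pt}
{\Large \bf for Deterministic $\ell_1$-Smooth Convex Minimization}

\vspace{8pt}
{\Large \bf on Large Simplices}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the number of scalar evaluations that a deterministic method needs to
minimize a convex function with a globally $L$-Lipschitz gradient, to accuracy
$\alpha$, over a polytope with $n$ given vertices and diameter $B$. Let
$K=LB^{2}/\alpha\geq 1$. For the standard simplex with the $\ell_1$-norm and
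$K\leq n$, we prove that every deterministic method needs $\Omega(n\sqrt K)$
queries, even if each query returns a function value and an arbitrary directional
derivative. We also give a deterministic method with tolerances that needs
$O(n\sqrt K)$ queries for every polytope and every norm, and can work with function
values alone. Thus the complexity on the simplex is determined up to an absolute
constant for $K\leq n$. The upper bound removes the logarithm from the estimate
$O(n\sqrt{K\ln n})$ of the accelerated entropy method.

{\bf Key words:} Convex optimization; simplex; selective calculation of derivatives;
tolerances; deterministic methods; lower complexity bounds.
\end{abstract}

\section{Introduction}\label{s1}

Let $D$ be the convex hull of given points $z^{1},\dots,z^{n}\in\mathbb{R}^{m}$, where
$n\geq4$. We deal with the problem
\begin{equation}\label{eq:P}
\min_{x\in D}\to f(x)
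\end{equation}
and write $f^{*}$ for its optimal value. The space carries a norm $\|\cdot\|$ with dual
norm $\|\cdot\|_{*}$, and $B$ is the diameter of $D$. Throughout the paper,
$f:\mathbb{R}^{m}\to\mathbb{R}$ is convex and
\begin{equation}\label{eq:Lip}
\|f'(x)-f'(y)\|_{*}\leq L\|x-y\|\quad\forall x,y\in\mathbb{R}^{m}.
\end{equation}
A point $x\in D$ with $f(x)-f^{*}\leq\alpha$ is called an $\alpha$-solution. We set
$$
K=LB^{2}/\alpha
$$
and suppose that $K\geq1$. The basic example is the standard simplex
$$
\Sigma_{n}=\Big\{u\in\mathbb{R}^{n}_{+}\ \Big|\ \sum_{i=1}^{n}u_{i}=1\Big\}
$$
with the $\ell_1$-norm, where $B=2$.

The conditional gradient method finds an $\alpha$-solution in $O(K)$ iterations; see
\cite{FW56,Jag13}. The accelerated method with the entropy prox-function, applied to
the weights of the points $z^{i}$, takes $O(\sqrt{K\ln n})$ iterations; see
\cite{Nes05}. An iteration of either method uses all $n$ partial derivatives with
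respect to the weights. The total expenses are therefore $O(nK)$ and
$O(n\sqrt{K\ln n})$. These are the best deterministic estimates known to us for
$K\leq n$.

Konnov's method of pairwise variations \cite{Kon17}, which extends \cite{Kon16}, avoids
complete gradients. It accepts any pair of vertices that passes a threshold test, so
the calculation of derivatives at a point can be interrupted early. The complexity
estimate stated in \cite[Theorem 4.1]{Kon17} counts steps and has the order
$n^{2}/\alpha$ when the other data are fixed. The experiments there count individual
partial derivatives on simplices, and they show a saving in this measure. This raises
the question of how much such selective calculation can save in the worst case.

The known lower bounds do not answer it. Those of Guzm\'an and Nemirovski \cite{GN15}
count complete gradients. The recent bounds for exact values of smooth convex functions
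\cite{Wu26,Dor26} come from Euclidean problems, and on $\Sigma_{n}$ they give nothing
above the order $n$ when $K\leq n$.

In this paper, we answer the question for deterministic methods and $K\leq n$. A
{\em query} is a pair $(x,w)$ of arbitrary vectors. Its answer consists of the two exact
numbers
$$
f(x)\quad\mbox{and}\quad\langle f'(x),w\rangle .
$$
In particular, a partial derivative, a test of a pair of vertices and a line-search
trial cost one query each. A method knows the points $z^{i}$, the norm, $L$ and
$\alpha$. It chooses its queries and its output as arbitrary functions of the previous
answers, and all its other calculations are free. We prove two results.
\begin{itemize}
\item On $\Sigma_{n}$ with the $\ell_1$-norm, every deterministic method needs
$\Omega(n\sqrt{\min\{K,n\}})$ queries (Theorem \ref{thm:low}).
\item For every polytope and every norm, $O(n\sqrt K)$ deterministic queries suffice,
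even if only function values are used (Theorem \ref{thm:up}).
\end{itemize}
All the constants hidden in $O$, $\Omega$ and $\Theta$ are absolute. Hence, for
$K\leq n$, deterministic selection rules can improve the accelerated estimate on the
simplex by the factor $\sqrt{\ln n}$, and by no more.

Section \ref{s2} collects the auxiliary facts. Section \ref{s3} contains the method and
its complexity estimate, and Section \ref{s4} contains the lower bound. In Section
\ref{s5}, we compare both constructions with earlier work and describe their
limitations.

\section{Preliminary properties}\label{s2}

Condition (\ref{eq:Lip}) implies that, for all $x$ and $y$,
\begin{equation}\label{eq:basic}
\frac{1}{2L}\|f'(y)-f'(x)\|_{*}^{2}\leq f(y)-f(x)-\langle f'(x),y-x\rangle
\leq\frac{L}{2}\|y-x\|^{2}.
\end{equation}
Conversely, for a differentiable convex function the right inequality implies
(\ref{eq:Lip}); see \cite[Theorem 2.1.5]{Nes18}. Our proofs use two further known
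results. The first is due to Protasov \cite{Pro96}.

\begin{proposition}\label{pro:Pro}
Let $\varphi$ be a continuous convex function on a $k$-dimensional simplex, and let
$\varepsilon\in(0,1/2]$. There is a deterministic method that uses
$O(k^{2}\ln(k+1)\ln(1/\varepsilon))$ values of $\varphi$ and finds a point $u$ of the
simplex with $\varphi(u)-\min\varphi\leq\varepsilon(\max\varphi-\min\varphi)$.
\end{proposition}

The second is the partial coloring lemma of Lovett and Meka \cite[Theorem 4]{LM15},
with the zero starting point.

\begin{proposition}\label{pro:LM}
Let vectors $v^{j}\in\mathbb{R}^{d}$ and thresholds $\lambda_{j}\geq0$, $j=1,\dots,k$,
be given, and let $\sum_{j}\exp(-\lambda_{j}^{2}/16)\leq d/16$. Then there is a vector
$a\in[-1,1]^{d}$ such that $\|a\|_{2}^{2}\geq d/4$ and
$|\langle a,v^{j}\rangle|\leq\lambda_{j}\|v^{j}\|_{2}$ for all $j$.
\end{proposition}

In \cite{LM15}, at least half of the coordinates of $a$ are as close to $\pm1$ as
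desired, which gives the above bound on $\|a\|_{2}$.

In the rest of this section and in Section \ref{s3}, we divide $f$ by $LB^{2}$. Thus
$LB^{2}=1$ and $\alpha=1/K$. We fix a solution $x^{*}=\sum_{i}u^{*}_{i}z^{i}$ of
(\ref{eq:P}), where $u^{*}\in\Sigma_{n}$. First we bound the range of $f$.

\begin{lemma}\label{lm:screen}
Let $z$ minimize $f$ among $z^{1},\dots,z^{n}$. Replace by $z$ each $z^{i}$ with
$f(z^{i})>f(z)+1/2$. Then no point $z^{i}$ with $u_{i}^{*}>0$ is replaced, and on the
new convex hull we have
\begin{equation}\label{eq:range}
0\leq f(x)-f^{*}\leq1 .
\end{equation}
\end{lemma}
{\bf Proof.} The numbers $\langle f'(x^{*}),z^{i}-x^{*}\rangle$ are non-negative, and
their sum with the weights $u_{i}^{*}$ is zero. So they vanish whenever $u^{*}_{i}>0$.
For these indices, (\ref{eq:basic}) gives $f(z^{i})\leq f^{*}+1/2\leq f(z)+1/2$. It also
follows that $f(z)\leq f^{*}+1/2$. Hence $f\leq f^{*}+1$ at all the remaining points
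and, by convexity, on their hull. \QED

This operation takes $n$ values of $f$. We suppose that it has been carried out, and we
keep the notation $D$ and $z^{i}$. Repeated points cause no difficulty.

The next lemma describes an operation that we call a {\em correction}.

\begin{lemma}\label{lm:corr}
Let $W\subset D$ consist of at most $k$ points, and let $\xi\in(0,1)$. Using
$O(k^{3}\ln(2/\xi))$ values of $f$, one can find a point $x\in{\rm conv}\,W$ such that
\begin{equation}\label{eq:corr}
f(x)\leq f(y)\quad\mbox{and}\quad\langle f'(x),y-x\rangle\geq-\xi
\end{equation}
for all $y\in W$.
\end{lemma}
{\bf Proof.} Apply Proposition \ref{pro:Pro} with $\varepsilon=\xi^{2}/2$ to $f$, viewed
as a function of the weights of the points of $W$. Let $x$ be the best among the
resulting point and the points of $W$. By (\ref{eq:range}), $f(x)$ exceeds the minimum
over ${\rm conv}\,W$ by at most $\xi^{2}/2$. If the second inequality in
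(\ref{eq:corr}) failed, then (\ref{eq:basic}) would give
$f(x+\xi(y-x))<f(x)-\xi^{2}/2$, which is impossible. \QED

For $x\in D$ and a given $\xi\in(0,1)$, the {\em marginal} $c_{i}(x)$ is either the
derivative $\langle f'(x),z^{i}-x\rangle$ or the quotient
$[f(x+\xi(z^{i}-x))-f(x)]/\xi$. Once $f(x)$ is known, it costs one query. For both
definitions,
\begin{equation}\label{eq:marg}
0\leq c_{i}(x)-\langle f'(x),z^{i}-x\rangle\leq\xi/2 .
\end{equation}
After a correction, a marginal can change substantially only if $f$ has decreased.

\begin{lemma}\label{lm:stab}
If $x,y\in D$ satisfy (\ref{eq:corr}), then
$$
|c_{i}(x)-c_{i}(y)|\leq3\sqrt{f(y)-f(x)+\xi},\quad i=1,\dots,n.
$$
\end{lemma}
{\bf Proof.} Set $\Delta=f(y)-f(x)\in[0,1]$. We have
$$
\langle f'(x),z^{i}-x\rangle-\langle f'(y),z^{i}-y\rangle
=\langle f'(x)-f'(y),z^{i}-y\rangle+\langle f'(x),y-x\rangle .
$$
By (\ref{eq:basic}) and (\ref{eq:corr}), the modulus of the first term on the right is
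at most $B\sqrt{2L(\Delta+\xi)}=\sqrt{2(\Delta+\xi)}$. The second term lies in
$[-\xi,\Delta]$, so its modulus is at most $\sqrt{\Delta+\xi}$. By (\ref{eq:marg}),
passing to the marginals adds at most $\xi/2\leq\sqrt{\Delta+\xi}/2$. Finally,
$\sqrt2+1+1/2<3$. \QED

\section{The method and its complexity}\label{s3}

The method keeps a positive {\em slack} $s_{i}$ for each point $z^{i}$. All the slacks
start from a common value $\sigma$, and an iteration adds $c_{i}(x)$ to $s_{i}$ for a
suitable point $x$. If the slacks remain positive for $T$ iterations, the error is at
most about $\sigma/T$. We keep them positive by controlling the barrier
$$
\Phi(s)=\frac1n\sum_{i=1}^{n}\Big(\frac{\sigma}{s_{i}}\Big)^{4}.
$$
For this purpose the new slacks must be predicted, and the small ones must be predicted
more accurately. Only a few slacks can be small, so their marginals can be recalculated
often at little cost.

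Set $J=\lfloor\log_{2}n\rfloor$ and define the blocks
$$
I_{j}=\{i\leq n\ |\ 2^{j}\leq i<2^{j+1}\},\quad j=0,\dots,J.
$$
In the following procedure, $y^{j}$ is the latest point at which the marginals of the
block $I_{j}$ were calculated.

\medskip\noindent
{\bf Procedure (Scan).}\\
{\em Input:} A point $x\in D$, a positive vector $s\in\mathbb{R}^{n}$, and numbers
$\sigma\in(0,1]$, $\tau\in(0,0.01]$.\\
{\em Step 0:} Renumber the points so that $s_{1}\leq\dots\leq s_{n}$. Set
$$
\delta_{j}:=\frac{\tau\sigma}{2}\Big(\frac{2^{j}}{n}\Big)^{1/4},\quad y^{j}:=x
\quad(j=0,\dots,J),\qquad\xi:=\frac{\delta_{0}^{2}}{18},
$$
and calculate all the marginals at $x$.\\
{\em Step 1:} For each $j$, choose an index $i_{j}$ that minimizes $c_{i}(y^{j})$ over
$i\in I_{j}$, and set
$$
p_{i}:=\max\{s_{i}+c_{i}(y^{j}),\ s_{i}/2\},\quad i\in I_{j}.
$$
Set $v:=\sum_{i}p_{i}^{-5}z^{i}/\sum_{i}p_{i}^{-5}$. Replace $x$ by the point given by
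Lemma \ref{lm:corr} for
$$
W=\{v\}\cup\{y^{j},z^{i_{j}}\ |\ j=0,\dots,J\}.
$$
{\em Step 2:} For $j=0,1,\dots,J$ in turn, calculate $c_{i}(x)$, $i\in I_{j}$, and test
whether
\begin{equation}\label{eq:test}
|s_{i}+c_{i}(x)-p_{i}|\leq\delta_{j}\quad\forall i\in I_{j}.
\end{equation}
At the first $j$ for which the test fails, skip the remaining blocks, set
$y^{0},\dots,y^{j}:=x$ and return to Step 1. If all the tests pass, stop with the output
$x^{+}:=x$ and $s^{+}_{i}:=s_{i}+c_{i}(x)$, $i=1,\dots,n$.
\medskip

Suppose that $\Phi(s)\leq16$. The ordering gives $i(\sigma/s_{i})^{4}\leq16n$, that is,
$s_{i}\geq(\sigma/2)(i/n)^{1/4}$. Therefore
\begin{equation}\label{eq:tol}
\delta_{0}\leq\delta_{j}\leq\tau s_{i}\quad\forall i\in I_{j}.
\end{equation}
We first estimate the expenses of the procedure.

\begin{proposition}\label{pro:cost}
Let $\Phi(s)\leq16$, and let $x^{0}$ be the input point. Then (Scan) terminates, and
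$\Delta=f(x^{0})-f(x^{+})\geq0$. It calculates at most
$$
2n+500\,n\Delta/(\tau\sigma)^{2}
$$
marginals and makes at most $1+250\sqrt n\,\Delta/(\tau\sigma)^{2}$ corrections.
\end{proposition}
{\bf Proof.} At the beginning of Step 1, the point $y^{0}\in W$ is the current point.
Hence the values of $f$ at the successive points $x$ do not increase.

Suppose that (\ref{eq:test}) fails for an index $i\in I_{j}$. We claim that some
marginal differs by more than $\delta_{j}$ between $x$ and $y^{j}$. This is immediate if
$p_{i}=s_{i}+c_{i}(y^{j})$. Otherwise, by (\ref{eq:tol}),
$$
c_{i_{j}}(y^{j})\leq c_{i}(y^{j})<-s_{i}/2\leq-2\delta_{j}.
$$
On the other hand, $z^{i_{j}}\in W$, so (\ref{eq:corr}) and (\ref{eq:marg}) give
$c_{i_{j}}(x)\geq-\xi\geq-\delta_{j}$. This proves the claim. Since $y^{j}\in W$, Lemma
\ref{lm:stab} now yields
\begin{equation}\label{eq:dec}
f(y^{j})-f(x)>\delta_{j}^{2}/9-\xi\geq\delta_{j}^{2}/18 .
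\end{equation}

After this failure, $y^{j}$ is replaced by $x$. Thus, for a fixed $j$, the decreases
(\ref{eq:dec}) belong to non-overlapping parts of the process. As $f$ is bounded below
on $D$, the procedure terminates. Moreover, the number $N_{j}$ of failures at the block
$I_{j}$ satisfies
$$
N_{j}\leq\frac{18\Delta}{\delta_{j}^{2}}
=\frac{72\Delta}{(\tau\sigma)^{2}}\sqrt{\frac{n}{2^{j}}}.
$$
A pass through Step 2 that fails at $I_{j}$ uses fewer than $2^{j+1}$ marginals. Since
$72/(1-2^{-1/2})<250$, summation gives
$$
\sum_{j=0}^{J}2^{j+1}N_{j}\leq\frac{500\,n\Delta}{(\tau\sigma)^{2}},\qquad
\sum_{j=0}^{J}N_{j}\leq\frac{250\sqrt n\,\Delta}{(\tau\sigma)^{2}}.
$$
Step 0 and the final pass add $2n$ marginals and one correction. \QED

Next we show that the barrier grows slowly.

\begin{proposition}\label{pro:bar}
If $\Phi(s)\leq16$, then the vector $s^{+}$ is positive and
$$
\Phi(s^{+})\leq(1+800\tau^{2})\Phi(s).
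$$
\end{proposition}
{\bf Proof.} Take $p$ and $v$ from the last pass through Step 1, and set
$\phi(t)=t^{-4}$. We have $p_{i}\geq s_{i}/2$. By (\ref{eq:test}) and (\ref{eq:tol}), we
also have $|s_{i}^{+}-p_{i}|\leq\tau s_{i}$. So all the numbers between $p_{i}$ and
$s^{+}_{i}$ are at least $0.49s_{i}>0$. Since $\phi''(t)=20t^{-6}$ and
$10/0.49^{6}<750$, Taylor's formula gives
$$
\phi(s_{i}^{+})\leq\phi(p_{i})+\phi'(p_{i})(s_{i}^{+}-p_{i})+750\tau^{2}\phi(s_{i}).
$$
By convexity, $\phi(p_{i})\leq\phi(s_{i})+\phi'(p_{i})(p_{i}-s_{i})$. Adding these
inequalities, we obtain
\begin{equation}\label{eq:tay}
\phi(s_{i}^{+})\leq(1+750\tau^{2})\phi(s_{i})-4p_{i}^{-5}c_{i}(x^{+}).
\end{equation}
Since $v\in W$, relations (\ref{eq:marg}) and (\ref{eq:corr}) imply
$$
-4\sum_{i}p_{i}^{-5}c_{i}(x^{+})
\leq-4\langle f'(x^{+}),v-x^{+}\rangle\sum_{i}p_{i}^{-5}
\leq128\,\xi\sum_{i}s_{i}^{-5}.
$$
From $\delta_{0}\leq\tau s_{i}$ and $\delta_{0}\leq\tau/2$ we get
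$\xi\leq\tau^{2}s_{i}/36$ for all $i$. So the last expression is at most
$4\tau^{2}\sum_{i}\phi(s_{i})$. It remains to sum (\ref{eq:tay}) over $i$. \QED

The complete method consists of stages, each of which divides the error bound by four.

\medskip\noindent
{\bf Method with ranked tolerances (RTM).}\\
{\em Initialization:} Carry out the operation of Lemma \ref{lm:screen}, choose
$w^{0}\in D$ and set $l:=0$.\\
{\em Step 0:} If $4^{l}\geq K$, stop with the output $w^{l}$. Otherwise set
$$
\sigma:=2^{-l},\quad T:=2^{l+3},\quad\tau:=0.02/\sqrt T,\quad
x^{0}:=w^{l},\quad s^{0}:=(\sigma,\dots,\sigma).
$$
{\em Step 1:} For $k=1,\dots,T$, apply (Scan) to $(x^{k-1},s^{k-1},\sigma,\tau)$ and
denote its output by $(x^{k},s^{k})$.\\
{\em Step 2:} Set $w^{l+1}:=x^{T}$, $l:=l+1$ and return to Step 0.
\medskip

\begin{theorem}\label{thm:up}
Let $f$ be convex and satisfy (\ref{eq:Lip}) for an arbitrary norm, and let
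$K=LB^{2}/\alpha\geq1$.

(i) (RTM) finds an $\alpha$-solution of (\ref{eq:P}). It uses $O(n\sqrt K)$ marginals
and $n+O(\sqrt{nK}\,\ln^{3}n\,\ln(nK))$ further values of $f$.

(ii) An $\alpha$-solution can be found deterministically from $O(n\sqrt K)$ values of
$f$ at points of $D$.
\end{theorem}
{\bf Proof.} We show by induction that $f(w^{l})-f^{*}\leq4^{-l}$. For $l=0$ this is
(\ref{eq:range}). Consider stage $l$. We have $\Phi(s^{0})=1$ and
$(1+800\tau^{2})^{T}\leq e^{0.32}<16$. Hence Propositions \ref{pro:cost} and
\ref{pro:bar} apply successively to all $T$ calls, and $s^{T}$ is positive. We use the
original numbering of the points. By (\ref{eq:marg}), convexity and the monotonicity of
$f(x^{k})$,
$$
0<\sum_{i}u_{i}^{*}s_{i}^{T}
\leq\sigma+\sum_{k=1}^{T}\Big(\langle f'(x^{k}),x^{*}-x^{k}\rangle+\frac{\xi}{2}\Big)
\leq\sigma-T\Big(f(x^{T})-f^{*}-\frac{\xi}{2}\Big).
$$
Since $\sigma/T=\sigma^{2}/8$ and $\xi/2\leq\sigma^{2}/8$, we get
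$f(w^{l+1})-f^{*}\leq4^{-l-1}$. In particular, the output has error at most $1/K$.

The total decrease of $f$ at stage $l$ is at most $\sigma^{2}$, and $\tau^{-2}=2500T$.
By Proposition \ref{pro:cost}, the stage uses $O(nT)$ marginals and $O(\sqrt n\,T)$
corrections. The numbers $T$ of all the stages sum to at most $16\sqrt K$. In each
correction, $|W|\leq2J+3$ and $1/\xi=O(\sqrt n\,K^{3/2})$, so it takes
$O(\ln^{3}n\,\ln(nK))$ values. This proves (i).

If $K\leq n^{3}$, then $\ln^{3}n\,\ln(nK)=O(\sqrt n)$, and (ii) follows from (i) with
difference quotients as the marginals. If $K>n^{3}$, we apply Proposition \ref{pro:Pro}
with $\varepsilon=1/K$ to the weights of all $n$ points, after the operation of Lemma
\ref{lm:screen}. This takes $O(n^{2}\ln n\ln K)$ values, and
$n\ln n\ln K\leq K^{1/3}\ln^{2}K=O(\sqrt K)$. \QED

\section{The lower bound}\label{s4}

We now construct the hard functions, at first on $\mathbb{R}^{d}$. The queries will be
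divided into $T$ rounds, each of length proportional to $d$. The function is built from
a smoothed maximum of $T$ pieces, and the slope $a^{t}\in[-1,1]^{d}$ of the $t$-th piece
is chosen only after round $t$.

The difficulty is that a later piece must not change earlier answers. Its slope cannot
be almost orthogonal to all the earlier query points, because these may include every
coordinate vector. We therefore lower each piece by a penalty that vanishes near the
queries of its own round and compensates for the slope at the earlier ones.

We begin with a smooth maximum whose curvature does not depend on the number of
arguments. Set
$$
\psi(r)=\begin{cases}
2e^{r-3/2}-\frac12e^{2r-3}&\mbox{if }r<3/2,\\
r&\mbox{if }r\geq3/2.
\end{cases}
$$
For $r<3/2$ and $E=e^{r-3/2}$, we have $\psi'=2E-E^{2}$ and $\psi''=2E-2E^{2}$. Also,
$\psi(0)<1/2$. Thus $\psi$ is twice continuously differentiable, and
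\begin{equation}\label{eq:psi}
0\leq\psi''\leq\psi'\leq1,\qquad r_{+}\leq\psi(r)\leq r_{+}+1/2,
\end{equation}
where $r_{+}=\max\{r,0\}$. Define $S(h_{1})=h_{1}$ and, recursively,
$$
S(h_{1},\dots,h_{T})=\tilde S+\psi(h_{1}-\tilde S),\quad\mbox{where }
\tilde S=S(h_{2},\dots,h_{T}).
$$

\begin{lemma}\label{lm:S}
(i) The gradient of $S$ lies in $\Sigma_{T}$, and
$0\leq\langle S''(h)v,v\rangle\leq4\|v\|_{\infty}^{2}$.

(ii) $\max_{s}h_{s}\leq S(h)\leq\max_{s}(h_{s}+s/2)$.

(iii) If $h_{s}\leq h_{t}-2(s-t)$ for all $s>t$, then
$S(h_{1},\dots,h_{T})=S(h_{1},\dots,h_{t})$.
\end{lemma}
{\bf Proof.} We prove (i) and (ii) by induction on $T$. The gradient of $S$ is
$(\psi',(1-\psi')\tilde S')$, which lies in $\Sigma_{T}$. For $v=(v_{1},\tilde v)$,
$$
\langle S''v,v\rangle=(1-\psi')\langle\tilde S''\tilde v,\tilde v\rangle
+\psi''\,(v_{1}-\langle\tilde S',\tilde v\rangle)^{2}.
$$
This is non-negative and at most
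$4(1-\psi'+\psi'')\|v\|_{\infty}^{2}\leq4\|v\|^{2}_{\infty}$. Next, (\ref{eq:psi}) gives
$\max\{h_{1},\tilde S\}\leq S\leq\max\{h_{1},\tilde S\}+1/2$, which yields (ii).

In (iii) we may assume $t<T$. By (ii), $S(h_{t+1},\dots,h_{T})\leq h_{t}-3/2$. Hence
$S(h_{t},\dots,h_{T})=h_{t}$, and the assertion follows from the recursion. \QED

The penalties are composed of the functions
$$
\rho_{i}(y)=\min_{z\in\mathbb{R}^{d}}
\big\{(\|z\|_{2}-2^{i})_{+}+2^{-i-2}\|y-z\|_{2}^{2}\big\},\quad i=0,1,\dots
$$
Taking $y-z$ as the variable, we see that $\rho_{i}$ is $1$-Lipschitz for the Euclidean
norm. Besides,
\begin{equation}\label{eq:rho}
\rho_{i}(y)=0\ \mbox{ if }\|y\|_{2}\leq2^{i},\qquad
\rho_{i}(y)\geq(\|y\|_{2}-2^{i+1})_{+}\ \mbox{ for all }y.
\end{equation}
The second relation holds because $-r+2^{-i-2}r^{2}\geq-2^{i}$ for all $r$. The function
$2^{-i-2}\|y\|_{2}^{2}-\rho_{i}(y)$ is a maximum of affine functions. For an orthogonal
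projector $Q$ we have $\|y\|_{2}^{2}=\|Qy\|_{2}^{2}+\|y-Qy\|_{2}^{2}$. Therefore
\begin{equation}\label{eq:semi}
y\mapsto2^{-i-2}\|y\|_{2}^{2}-\rho_{i}(Qy)\quad\mbox{is convex.}
\end{equation}

Set $b=2050$. Let an integer $M\geq1$, vectors $a^{1},\dots,a^{T}\in[-1,1]^{d}$ and
orthogonal projectors $Q_{1},\dots,Q_{T}$ be given. For $x\in\mathbb{R}^{d}$ and a tuple
$Y=(y^{0},\dots,y^{M-1})$ of points of $\mathbb{R}^{d}$, define
\begin{align}
h_{s}(x,Y)&=\langle a^{s},x\rangle-bs-\sum_{i=0}^{M-1}\rho_{i}(Q_{s}y^{i}),\nonumber\\
G(x,Y)&=S\big(h_{1}(x,Y),\dots,h_{T}(x,Y)\big)
+\sum_{i=0}^{M-1}2^{-i}\|y^{i}-x\|_{2}^{2}+\|x\|_{2}^{2},\label{eq:G}\\
g(x)&=\min_{Y}G(x,Y).\nonumber
\end{align}

\begin{lemma}\label{lm:g}
The minimum defining $g(x)$ is attained on the set
\begin{equation}\label{eq:near}
\|y^{i}-x\|_{2}\leq2^{i},\quad i=0,\dots,M-1.
\end{equation}
The function $g$ is convex and satisfies (\ref{eq:Lip}) for the $\ell_1$-norm with the
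constant $10$.
\end{lemma}
{\bf Proof.} By Lemma \ref{lm:S}(i), the first term of $G$ is $1$-Lipschitz in each
$y^{i}$. Suppose that $r=\|y^{i}-x\|_{2}>2^{i}$. Replacing $y^{i}$ by $x$ increases this
term by at most $r$ and removes the summand $2^{-i}r^{2}>r$. So the minimization can be
restricted to the compact set (\ref{eq:near}).

Set $P(Y)=\sum_{i}2^{-i-2}\|y^{i}\|_{2}^{2}$. By (\ref{eq:semi}), each function
$h_{s}+P$ is jointly convex in $(x,Y)$. By Lemma \ref{lm:S}(i), $S$ is convex and
non-decreasing in each argument, and
$$
S(h_{1},\dots,h_{T})+P=S(h_{1}+P,\dots,h_{T}+P).
$$
Hence this function is jointly convex. The remaining part of $G$ is the quadratic form
$$
\sum_{i}2^{-i}\|y^{i}-x\|_{2}^{2}+\|x\|_{2}^{2}-P(Y).
$$
It is non-negative, because
$\|y^{i}\|_{2}^{2}\leq2\|y^{i}-x\|_{2}^{2}+2\|x\|_{2}^{2}$ and
$\sum_{i}2^{-i-1}\leq1$. So $G$ is jointly convex, and $g$ is convex.

For a fixed $Y$, the second derivative of $G(\cdot,Y)$ along a vector $v$ is at most
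$$
4\max_{s}\langle a^{s},v\rangle^{2}+6\|v\|_{2}^{2}\leq10\|v\|_{1}^{2}.
$$
Let $Y$ be optimal for $x$, and let $\zeta$ be the gradient of $G(\cdot,Y)$ at $x$. Then
$$
g(x+v)\leq G(x+v,Y)\leq g(x)+\langle\zeta,v\rangle+5\|v\|_{1}^{2}\quad\forall v.
$$
It follows that $\zeta$ is the only subgradient of $g$ at $x$. Thus $g$ is
differentiable and satisfies the right inequality in (\ref{eq:basic}) with $L=10$. \QED

We now choose the data in response to the queries. Suppose that
\begin{equation}\label{eq:dim}
d\geq144\,bT^{2},
\end{equation}
and set
$$
q=\lfloor d/64\rfloor,\qquad\gamma_{k}=\lceil\log_{2}k\rceil+8\quad(k\geq1),\qquad
M=\gamma_{T}.
$$
At most $2^{j}$ indices $k$ have $\gamma_{k}=j+8$, and $(j+8)^{2}/16\geq j+4$. Hence
\begin{equation}\label{eq:gam}
\sum_{k\geq1}e^{-\gamma_{k}^{2}/16}\leq e^{-4}\sum_{j\geq0}(2/e)^{j}<1,
\qquad\mbox{and also}\quad2^{\gamma_{k}}\leq512k .
\end{equation}

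\medskip\noindent
{\bf Resisting oracle.} For $t=1,\dots,T$, carry out the following round.\\
{\em Step 1:} Let $g_{t}$ be defined by (\ref{eq:G}) with
$S(h_{1},\dots,h_{t-1},-bt)$ in place of $S(h_{1},\dots,h_{T})$. Answer the next $q$
queries according to $g_{t}$.\\
{\em Step 2:} Let $V_{t}$ be the span of the points and directions of these $q$
queries, and let $Q_{t}$ be the orthogonal projector onto $V_{t}^{\perp}$.\\
{\em Step 3:} Choose $a^{t}\in[-1,1]^{d}$ orthogonal to $V_{t}$ and to
$a^{1},\dots,a^{t-1}$, so that $\|a^{t}\|_{2}^{2}\geq d/4$ and
\begin{equation}\label{eq:disc}
|\langle a^{t},x\rangle|\leq\gamma_{k}\|Q_{t}x\|_{2}
\end{equation}
for each $k=1,\dots,t-1$ and each query point $x$ of round $t-k$.
\medskip

The function $g_{t}$ involves only the data of the completed rounds. It has the form
(\ref{eq:G}) with $t$ pieces, the last of which has zero slope and zero projector. So
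Lemma \ref{lm:g} applies to it, and Step 1 is well defined.

To justify Step 3, we use Proposition \ref{pro:LM}. Assign the threshold $0$ to the $2q$
vectors spanning $V_{t}$ and to $a^{1},\dots,a^{t-1}$. Assign the threshold $\gamma_{k}$
to $Q_{t}x$ for each query point $x$ of round $t-k$. By (\ref{eq:gam}), the sum in
Proposition \ref{pro:LM} is at most $3q+T$. This does not exceed $d/16$, since
$T\leq d/64$ by (\ref{eq:dim}). The resulting vector satisfies $a^{t}=Q_{t}a^{t}$, hence
$\langle a^{t},x\rangle=\langle a^{t},Q_{t}x\rangle$, and (\ref{eq:disc}) follows.

Let $g$ be the function (\ref{eq:G}) with the data of all $T$ rounds.

\begin{proposition}\label{pro:cons}
For every query $(x,w)$ of round $t$, we have
$$
g(x)=g_{t}(x)\geq-bt,\qquad\langle g'(x),w\rangle=\langle g_{t}'(x),w\rangle .
$$
\end{proposition}
{\bf Proof.} Let $\tilde x=x+\theta w$, where $\|\theta w\|_{1}\leq1$. Take any $Y$ with
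$\|y^{i}-\tilde x\|_{2}\leq2^{i}$ for all $i$. Since $\tilde x\in V_{t}$, we have
$\langle a^{t},\tilde x\rangle=0$ and $\|Q_{t}y^{i}\|_{2}\leq2^{i}$. By (\ref{eq:rho}),
$$
h_{t}(\tilde x,Y)=-bt .
$$
Now let $s=t+k\leq T$ with $k\geq1$, and set $r=\|Q_{s}x\|_{2}$. By (\ref{eq:disc}),
$\langle a^{s},\tilde x\rangle\leq\gamma_{k}r+1$. Since
$\|y^{i}-x\|_{2}\leq2^{i}+1\leq2^{i+1}$, relation (\ref{eq:rho}) gives
$\rho_{i}(Q_{s}y^{i})\geq r-2^{i+2}$. We use this bound for $i<\gamma_{k}$, which is
possible because $\gamma_{k}\leq M$. For the other indices we use $\rho_{i}\geq0$. In
view of (\ref{eq:gam}),
\begin{align*}
h_{s}(\tilde x,Y)&\leq\gamma_{k}r+1-bs-\sum_{i=0}^{\gamma_{k}-1}(r-2^{i+2})
=-bs+4\cdot2^{\gamma_{k}}-3\\
&\leq-bs+2048k=-bt-2k .
\end{align*}
By Lemma \ref{lm:S}(iii), we have $S(h_{1},\dots,h_{T})=S(h_{1},\dots,h_{t-1},-bt)$ at
$(\tilde x,Y)$. By Lemma \ref{lm:g}, the minima defining $g(\tilde x)$ and
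$g_{t}(\tilde x)$ are both attained on the set of such tuples $Y$. Hence
$g(x+\theta w)=g_{t}(x+\theta w)$ for all small $|\theta|$, which proves both
equalities. The inequality follows from Lemma \ref{lm:S}(ii). \QED

Thus all the answers come from one function. It remains to show that this function
takes much smaller values than those observed.

\begin{proposition}\label{pro:gap}
There is a point $\bar x$ with $\|\bar x\|_{1}\leq12bT^{3/2}$ and $g(\bar x)<-2bT$.
\end{proposition}
{\bf Proof.} Set $\bar x=-(12bT/d)\sum_{s=1}^{T}a^{s}$. The vectors $a^{s}$ are
orthogonal and $d/4\leq\|a^{s}\|_{2}^{2}\leq d$. Together with (\ref{eq:dim}), this gives
$$
\langle a^{s},\bar x\rangle\leq-3bT\quad\forall s,\qquad
\|\bar x\|_{2}^{2}\leq144b^{2}T^{3}/d\leq bT .
$$
In particular, $\|\bar x\|_{1}\leq\sqrt d\,\|\bar x\|_{2}\leq12bT^{3/2}$. Taking
$y^{i}=\bar x$ for all $i$ and using Lemma \ref{lm:S}(ii), we obtain
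$$
g(\bar x)\leq\max_{s}(-3bT-bs+s/2)+bT<-2bT,
$$
as required. \QED

We can now transfer the construction to the simplex.

\begin{theorem}\label{thm:low}
Let $D=\Sigma_{n}$ with the $\ell_1$-norm, $n\geq4$, and let $K=4L/\alpha\geq1$. Suppose
that a deterministic method makes at most $N$ queries and finds an $\alpha$-solution for
every convex function satisfying (\ref{eq:Lip}). Then
$$
N\geq2^{-21}\,n\sqrt{\min\{K,n\}} .
$$
\end{theorem}
{\bf Proof.} Set $\kappa=\min\{K,n\}$, and first let $\kappa\geq2^{24}$. Take
$$
d=\lfloor n/2\rfloor,\qquad T=\lfloor2^{-12}\sqrt\kappa\rfloor,\qquad R=12bT^{3/2}.
$$
Then (\ref{eq:dim}) holds, and $qT\geq2^{-8}n\cdot2^{-13}\sqrt\kappa$. So it suffices to
exclude the case $N<qT$.

Define $A:\mathbb{R}^{n}\to\mathbb{R}^{d}$ by $(Au)_{i}=R(u_{i}-u_{d+i})$. This map
satisfies $\|Au\|_{1}\leq R\|u\|_{1}$ and takes $\Sigma_{n}$ onto the $\ell_1$-ball of
radius $R$. When the method makes a query $(u,w)$, we pass $(Au,Aw)$ to the resisting
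oracle and return its answers multiplied by $L/(10R^{2})$. Let $\hat u$ be the output.
If $N<qT$, at least one query of the oracle remains, and we complete the $T$ rounds by
repeating the query $(A\hat u,0)$. Now set
$$
f(u)=\frac{L}{10R^{2}}\,g(Au).
$$
By Lemma \ref{lm:g}, $f$ is convex and satisfies (\ref{eq:Lip}). By Proposition
\ref{pro:cons}, all the answers were correct for $f$. Being deterministic, the method
returns $\hat u$ when it is applied to $f$. Propositions \ref{pro:cons} and
\ref{pro:gap} give
$$
f(\hat u)-f^{*}>\frac{LbT}{10R^{2}}=\frac{4L}{5760\,bT^{2}}\geq\frac{4L}{K}=\alpha,
$$
because $5760\,b<2^{24}$. This is a contradiction.

If $\kappa<2^{24}$, it suffices to show that $N\geq n/4$. Otherwise $2N+2<n$. Answer all
the queries by zeros. Choose $a\neq0$ orthogonal to their points and directions, to the
output $\hat u$, and to $(1,\dots,1)$. The linear function $f(u)=\langle a,u\rangle$
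agrees with the answers, and $f(\hat u)-f^{*}=-\min_{i}a_{i}>0$. After multiplying $a$
by a large number, this error exceeds $\alpha$. \QED

Theorems \ref{thm:up} and \ref{thm:low} together give the exact order of complexity.

\begin{corollary}\label{cor:main}
Let $D=\Sigma_{n}$ with the $\ell_1$-norm, $n\geq4$, and $1\leq K\leq n$. For convex
functions satisfying (\ref{eq:Lip}), the smallest worst-case number of queries with
which a deterministic method can find an $\alpha$-solution is $\Theta(n\sqrt K)$. This
holds whether a query returns a function value alone, a value and a partial derivative,
or a value and an arbitrary directional derivative.
\end{corollary}

\section{Implementation issues and comparison}\label{s5}

Theorem \ref{thm:low} applies to every deterministic implementation of the method of
pairwise variations that learns about $f$ through queries. The rules for selecting
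pairs, tolerances and step-sizes may be arbitrary. Note that we count the function
values of a line-search along with the partial derivatives. This is necessary, since
derivatives can be approximated by values.

(RTM) takes from \cite{Kon16,Kon17} the idea of interrupting the calculation of
derivatives at a threshold and paying for the interruption by a decrease of $f$. Here
the threshold is applied to the change of a derivative, and it depends on the rank of
the corresponding slack. If exact derivatives are used, then
$c_{i}(x)=\langle f'(x),z^{i}\rangle-\langle f'(x),x\rangle$. The first term is a partial
derivative with respect to a weight, and the second takes one query per point.

Several other ingredients of (RTM) are known. Predictions of the next gradient are used
in optimistic online learning \cite{RS13}, and their connection with acceleration is
studied in \cite{WA18}. Potentials with a polynomial singularity appear in
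\cite{AB09,BSS12}. Acceleration by auxiliary low-dimensional minimization goes back to
Nemirovski; see \cite{DT20} and its references. The new element is the coupling of the
barrier with the ranked tolerances in (\ref{eq:tol}).

The estimate of Theorem \ref{thm:up} cannot in general be attained with complete
gradients only. By \cite{GN15}, $k\geq2$ calls of a first-order oracle leave a
deterministic method with a worst-case error $\Omega(L/(k\ln k))$ on the cube
$[-1,1]^{k}$ with the $\ell_{\infty}$-norm. If $n\geq2^{k}$, this cube is the image of
$\Sigma_{n}$ under a linear map of norm one from $\ell_1$ to $\ell_{\infty}$. So, for
large $K$ and $n\geq2^{K}$, a deterministic method that calculates all $n$ partial
derivatives at each of its query points needs $\Omega(nK/\ln K)$ of them.

The resisting oracle and the maximum of shifted linear functions are classical; see
\cite{NY83}. Local smoothing of such maxima is used in \cite{GN15}. Wu et al.\
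\cite{Wu26} divide value queries into batches of length proportional to $d$. They choose
each slope orthogonal to its own batch and almost orthogonal to the earlier ones, and
our rounds follow this scheme. Their bound on a Euclidean ball of radius $R$ has the
order $d\min\{\sqrt{LR^{2}/\alpha},(d/\ln d)^{1/3}\}$. Dorn et al.\ \cite{Dor26} obtain
$d\min\{\sqrt{LR^{2}/\alpha},d\}$, also for randomized methods, and transfer it to other
norms. For non-smooth functions, see \cite{Ker26}.

The largest Euclidean ball in the unit $\ell_1$-ball has radius $d^{-1/2}$. Through this
inclusion, the above smooth bounds give at most the order $\sqrt{nK}$ in our setting,
which is smaller than $n\sqrt K$ by the factor $\sqrt n$. We gain this factor from the
penalties $\rho_{i}(Q_{s}y^{i})$. Their purpose is close to that of the wall function in
\cite{BJLLS19}, but each piece has its own penalty, determined by the queries of its
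round. The separate smoothing of each scale in (\ref{eq:G}) and the recursive maximum
$S$ prevent logarithmic losses.

The results have the following limitations.
\begin{itemize}
\item The lower bound concerns deterministic methods and the $\ell_1$-norm. It makes no
assertion about randomized methods. Nor does it cover the smaller class of functions on
$\Sigma_{n}$ that satisfy (\ref{eq:Lip}) in the Euclidean norm, which is the norm used in
\cite{Kon17}.
\item For $K>n$, Theorem \ref{thm:low} gives only $\Omega(n^{3/2})$, and we do not
determine the complexity in this range.
\item The upper bound uses convexity and (\ref{eq:Lip}) on the whole space, through
(\ref{eq:basic}), although all its query points are feasible.
\item (RTM) is designed to reduce the number of queries. Its constants are large, its
iterates need not be sparse, and we have not tested it numerically.
\end{itemize}

\section{Conclusions}

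We determined the deterministic query complexity of $\ell_1$-smooth convex minimization
on the simplex for $1\leq K\leq n$. It is $\Theta(n\sqrt K)$, for function values alone
as well as for values with partial or directional derivatives. Selective calculation
with tolerances removes the factor $\sqrt{\ln n}$ from the accelerated estimate. In this
range, no deterministic rule can gain more than a further constant factor.

\end{document}
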